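\documentclass[11pt]{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amsmath,amssymb,enumitem,float,algorithm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\TileSort}{\mathrm{TileSort}}
\newcommand{\ChunkSort}{\mathrm{ChunkSort}}
\newcommand{\ST}{\mathrm{SparseTranspose}}
\newcommand{\Inv}{\mathrm{Inv}}
\newcommand{\Osc}{\mathrm{Osc}}
\newcommand{\pos}{\mathrm{pos}}
\newcommand{\ext}{\mathrm{ext}}
\newcommand{\hm}{h_{\min}}

\title{TileSort: a cache-oblivious sorting algorithm\\ that adapts to its input}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study comparison sorting in the cache-oblivious model, with cache size $M$ and block size $B$.
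For every fixed $\varepsilon>0$ we give a deterministic algorithm that, under the tall cache assumption $M\ge B^{1+\varepsilon}$, sorts $n$ items using $O(1+\frac nB+\frac1B\sum_i\log_{M/B}\rho_i)$ IOs.
Here $\rho_i\le n$ is the scale beyond which the plot of the input permutation is dense around the $i$-th item.
This is never asymptotically worse than the bound of SquareSort and FunnelSort, and it is $O(1+n/B)$ on permutations that avoid a fixed pattern.
The same algorithm attains tight IO bounds in terms of twin-width, the entropy of a partition into monotone subsequences, and several other measures of presortedness.
\end{abstract}

\section{Introduction}

Our subject is comparison sorting in the cache-oblivious model of Frigo et al.~\cite{FLPR}.
An algorithm in this model pays for each transfer of a block of $B$ cells between the memory and a cache of $M$ cells, and it is told neither $M$ nor $B$.
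Kouck\'y and Mat\v{e}jka~\cite{KM} showed that their algorithm SquareSort uses $O(\frac nB\log_{M/B}n)$ such transfers (IOs) in expectation when $M\ge B^2$.
FunnelSort~\cite{FLPR} meets this bound deterministically, and its lazy version~\cite{BF02} needs only $M\ge B^{1+\varepsilon}$.
For comparison sorting, the order of the worst-case bound cannot be lowered~\cite{AV}, and the tall cache assumption cannot be dropped~\cite{BF03}.
(The recent speed-up of external integer sorting by network coding~\cite{LLL} concerns caches that are not tall.)

We strengthen the bound by replacing the $n$ inside the logarithm, item by item, with a local parameter of the input.
Let $\pi(i)$ be the rank of the item at position $i$, and draw this item as the point $(i,\pi(i))$.
The \emph{radius} $\rho_i$ is the least positive integer such that, for every $r$ from $\rho_i$ to $n$, at least $r^{3/4}$ of the points lie within $\ell_\infty$-distance $r$ of this point.
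Always $\rho_i\le n$.

\begin{theorem}[Informal]\label{t-informal}
If $M\ge B^2$, then the deterministic cache-oblivious algorithm TileSort sorts $n$ items using
\[
O\Bigl(1+\frac nB+\frac1B\sum_{i}\log_{M/B}\rho_i\Bigr)\ \text{IOs.}
\]
\end{theorem}

The formal version, Theorem~\ref{t-main}, allows any fixed exponent in $(\frac12,1)$ in place of $\frac34$.
It also allows $M\ge B^{1+\varepsilon}$, with an exponent in $(\frac1{1+\varepsilon},1)$.
Substituting $\rho_i\le n$ recovers the main bound of~\cite{KM}.
Many different kinds of structure force most radii to be much smaller.

\begin{corollary}\label{c-main}
Fix $\varepsilon>0$. For $M\ge B^{1+\varepsilon}$, TileSort uses $O\bigl(1+\frac nB+\frac{H}{B\log (M/B)}\bigr)$ IOs, where $H$ is any of the following quantities.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item $n\log (2s_P)$, if $\pi$ avoids a pattern $P$ with Stanley--Wilf limit $s_P$.
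\item $n\log d$, if $\pi$ has twin-width at most $d$.
\item $\sum_a k_a\log(n/k_a)$, if $\pi$ can be partitioned into monotone subsequences of sizes $k_1,k_2,\dots$
\item $n\log(1+\Inv/n)$ or $n\log(1+\Osc/n)$, where $\Inv$ is the number of inversions and $\Osc=\sum_i(|\pi(i+1)-\pi(i)|-1)$ is the oscillation.
\item $k\log k$, if deleting $k\ge1$ items leaves a sorted sequence.
\item The logarithm of the number of linear extensions of a partial order, if both the input order and the sorted order extend it.
\end{enumerate}
The algorithm is given none of this information, and the hidden constant depends only on $\varepsilon$.
\end{corollary}

Each of these bounds is tight on its class of permutations, even for comparison-based algorithms that know the class, $M$ and $B$.
(In (a) this holds once $n$ is large in terms of $P$.)

The closest earlier results are the optimal cache-oblivious algorithm for $\Inv$ of Brodal, Fagerberg and Moruz~\cite{BFM} and the one for multisets of Farzan et al.~\cite{FFFM}.
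Their bounds are the first half of (d) and the special case of (c) where each subsequence consists of equal keys.
As far as we know, the other bounds are new in the cache-oblivious model.
For (a) and (b) we know of no earlier algorithm even when $M$ and $B$ are given.

In internal memory, adaptive sorting has a long history; see~\cite{PM} and the recent paper~\cite{HRR}.
Opler~\cite{Opler} sorts pattern-avoiding inputs in optimal linear time with the help of precomputed decision trees, and D\"urr et al.~\cite{DMWY} do so by insertions into a binary search tree.
Distances between the points $(i,\pi(i))$ also underlie regional insertion sort~\cite{PM} and the unified bound~\cite{BCDI}, where an item is cheap once it has a single close predecessor.
Our contribution is the IO bound, and guarantees on time do not carry over to IOs in general.
Proposition~\ref{p-finger} shows that having a close predecessor need not save any IOs, which is why the radius counts many neighbours.

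The algorithm has two new ingredients.
The first is a transposition that moves the densely clustered items to prescribed places and rejects the others.
Apart from sorting short groups, it costs as much as a constant number of scans.
The second is a rule for finding the right scale.
Trying all scales in turn would cost one pass per scale, which is too much.
We adjust the scale during a single pass and charge wrong guesses to items of large radius.
The result is theoretical: the constants are large, and we have not implemented the algorithm.

\subsection{Cache-oblivious analysis}

We work in the model used in~\cite{KM}.
A cell holds an item, a pointer or an integer of $O(\log n)$ bits.
The cache holds $M/B\ge2$ blocks, starts empty, and is managed by an optimal paging strategy.
To prove an upper bound we may therefore describe any convenient strategy.
It suffices to count loads, since every write-back follows a load.
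Logarithms are binary unless a base is given.

We fix constants $0<\gamma<\alpha<1$ and write the tall cache assumption as $B\le M^\gamma$.
It implies $\log(M/B)=\Theta(\log M)$.
All hidden constants depend only on $\gamma$ and $\alpha$.
Until the proof of Theorem~\ref{t-main} we assume that $M$ exceeds a sufficiently large constant $M_0$.
Then $M/B\ge M^{1-\gamma}$ exceeds any constant that we need.

Positions and ranks range over $\{0,\dots,n-1\}$.
Equal items are ordered by position, so $\pi$ is a permutation and the sort is stable.
In general, $\rho_i$ is the least positive integer such that
\[
\bigl|\{j:\ |i-j|\le r\text{ and }|\pi(i)-\pi(j)|\le r\}\bigr|\ \ge\ r^\alpha
\qquad\text{for all integers } r\in[\rho_i,n].
\]
We put $\Phi=\sum_i\log\rho_i$.
For a power of two $s$, the \emph{tiles of side $s$} are the squares $[as,(a+1)s)\times[bs,(b+1)s)$ with integer $a,b$.
An item lies in the tile that contains its point.

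\subsection{Memory management}

The output goes to a separate array.
All working arrays are allocated on one contiguous stack.
A \emph{record} occupies $O(1)$ cells, and a \emph{list} is an array of records.
An initial scan attaches to every item $u$ its position $\pos(u)$ in the original input.
Recursive calls receive only these pairs, always in the order of increasing position.
Positions, ranks, radii and tiles always refer to the original input.

\section{The algorithm}

Suppose that most items have radius at most $r$.
Like SquareSort, we cut the input into columns and sort each of them, but our columns have length $r$.
A sorted column then consists mostly of long stretches of items that lie in one tile.
We cut it into pieces of constant length and recursively sort the two ends of every piece.
If the ends of a piece are close in the sorted sample, we know approximately where its other items belong.
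A procedure $\ST$ takes them there, and sorting short windows removes the remaining error.
The items for which any of this goes wrong are sorted recursively.
Their number tells us whether $r$ should go up or down for the next part of the input.

We use lazy FunnelSort~\cite{BF02} as a black box.
For $B\le M^\gamma$ and $M\ge M_0$, it sorts $k$ records deterministically in $O(k\log 2k)$ time and $O(k)$ space, using $O(1+\frac kB(1+\log_Mk))$ IOs.
We abbreviate
\[
Q(k,h)=\frac kB\Bigl(1+\frac h{\log M}\Bigr).
\]
The next lemma collects three routine consequences.
Merging approximately and then cleaning up, as in (c), is the idea behind Greed Sort~\cite{NV}.

\begin{lemma}\label{l-tools}
The following can be done to a list of $k\ge1$ records in $O(k)$ space.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item \emph{Group sort.} If the list consists of consecutive groups of at most $2^h$ records, we can sort every group using $O(1+Q(k,h))$ IOs and $O(k(1+h))$ time in total.
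\item \emph{Clean-up.} Given $D\ge1$ such that each record is preceded by at most $D$ larger ones, we can sort the list using $O(1+Q(k,\log D))$ IOs and $O(k\log 2D)$ time.
\item \emph{Merge.} If the list consists of $K$ nonempty sorted lists, we can sort it using $O(K^2+Q(k,\log K))$ IOs and $O(K^2+k\log 2K)$ time.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Run FunnelSort on the groups from left to right.
For a group of at least $B$ records, the additive constant in its cost is absorbed.
A smaller group uses only $O(1)$ blocks at the top of the stack and $O(1)$ blocks around the current place in the list.
We keep these in the cache, so the small groups together cost as much as a scan.

(b) Sort a window of $2D$ records at the start of the list, shift it by $D$, and repeat.
Suppose the first $p$ places hold the original first $p$ records in sorted order.
Every later record is smaller than at most $D$ of them, so it exceeds the first $p-D$.
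Hence the next window extends the sorted prefix.
The cost is bounded as in (a).

(c) Cut each list into segments of length $\ell=K^{1+\lceil 1/(1-\gamma)\rceil}$, the last one possibly shorter.
There are at most $K+k/\ell$ segments.
Output them in the order of their first records, finding each by a scan of a table of the $K$ current list heads.
This takes $O(K^2+k)$ time.

Let $c$ be a large constant.
If $K\le M/(cB)$, the table and the current blocks of all lists fit in the cache, and the cost is $O(K+k/B)$.
Otherwise $K>M^{1-\gamma}/c$, so $\ell/K=\Omega(M)$, and the cost is $O(K(K+k/\ell)+k/B)=O(K^2+k/B)$.

Consider a record $u$ and the segments output before its own.
They all start below $u$, so in each list only the last of them can contain a record larger than $u$.
A clean-up with $D=K\ell$ therefore finishes the merge.
\end{proof}

\subsection{Detailed description of TileSort}

Fix rational constants $\beta,\delta>0$ with $\gamma(1+\delta)<\beta<\alpha$.
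For $\gamma=\frac12$ and $\alpha=\frac34$ one can take $\beta=\frac23$ and $\delta=\frac14$.
Let $t=32$ and $\hm=\max(24,\lceil1/\delta\rceil)$.

The main procedure cuts its input into \emph{chunks} and sorts each chunk at some scale $2^h$.
A larger scale is more expensive per item, so it is applied to a shorter chunk.
Every chunk ends up sorted.
The report of success or failure only steers the choice of the next scale.
Calls on empty lists are skipped.

\begin{algorithm}[H]
\caption{$\TileSort(X)$, where $m=|X|$}
\begin{enumerate}[itemsep=1pt]
\item If $m\le2^{\hm}$, sort $X$ directly and return. Otherwise set $h=\hm$.
\item While some items of $X$ are unprocessed:
\begin{enumerate}[itemsep=0pt]
\item Let $Y$ be the next $\lceil m/h\rceil$ items, or all the remaining ones if there are fewer.
\item Run $\ChunkSort(Y,h)$.
\item If it succeeds, set $h=\max(h/2,\hm)$. If it fails, set $h=2h$.
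\end{enumerate}
\item Merge the sorted chunks by Lemma~\ref{l-tools}(c).
\end{enumerate}
\end{algorithm}

The procedure $\ST(L,k,h)$ is described in Section~\ref{s-st}.
It expects $h\ge\hm$, $2^h<k$, and a list $L$ of at most $k$ records with nonnegative integer labels $x$ and $y$.
No two records may share an $x$-label or a $y$-label, and $L$ must be sorted by $x$.
The procedure \emph{delivers} some records, sorted by $y$.
It \emph{rejects} the others and returns them ordered by $\lfloor x/2^h\rfloor$.

\begin{algorithm}[H]
\caption{$\ChunkSort(Y,h)$, where $k=|Y|$ and $r=2^h$}
\begin{enumerate}[itemsep=1pt]
\item If $k\le r$, sort $Y$ by FunnelSort and return with success.
\item \emph{Column} $a$ consists of the items $u\in Y$ with $\lfloor\pos(u)/r\rfloor=a$.
Sort every column.
Cut it into \emph{pieces} of $t$ consecutive items, leaving fewer than $t$ items over at its end.
The first and last items of a piece are its \emph{ends}, and the others are \emph{inner}.
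\item Let $S$ be the list of all ends in input order. Run $\TileSort(S)$.
Let $\sigma(u)$ be the rank of $u$ in $S$.
\item Label each $u\in S$ by $x=\sigma(u)$ and $y=\pos(u)$, and run $\ST(\cdot,k,h)$ on a copy of the sorted list.
A piece with ends $f<l$ is \emph{narrow} if both ends are delivered and $\sigma(l)-\sigma(f)<r$.
\item Label each inner item of a narrow piece by $x=ar+p$ and $y=t\sigma(f)+o$.
Here $a$ is its column, $p\in[0,r)$ is its index in the sorted column, $f$ is the first item of its piece, and $o\in[0,t)$ is its index in the piece.
Run $\ST(\cdot,k,h)$ on these items.
Sort the delivered ones by a clean-up with $D=tr$.
\item Let $R$ be the list, in input order, of the items of $Y$ that are neither in $S$ nor delivered in Step~5.
Run $\TileSort(R)$.
\item Merge the three sorted lists from Steps 3, 5 and 6.
Report success if $|R|\le k/2$, and failure otherwise.
\end{enumerate}
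\end{algorithm}

The bookkeeping between these steps takes a constant number of scans and group sorts, with columns as the groups.
Sorting by position within columns puts $S$ in input order.
The ends delivered in Step~4 arrive in input order.
After sorting them within columns, one simultaneous scan attaches their values $\sigma$ to the pieces.
The items rejected in Step~5 arrive grouped by columns, so scans and one more group sort produce $R$.

\begin{proposition}
TileSort terminates and sorts its input.
\end{proposition}

\begin{proof}
Recursive calls get strictly shorter lists, and the three lists in Step~7 partition $Y$.
It remains to justify the clean-up.
The items delivered in Step~5 come piece by piece, in the order of the first items of the pieces, and each piece is sorted.
Suppose that $u'$ precedes $u$ and $u'>u$.
Then they belong to different pieces, with ends $f'<l'$ and $f<l$, and $f'<f<u<u'<l'$.
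The piece of $u'$ is narrow, so $\sigma(f)-r<\sigma(f')<\sigma(f)$.
For a given $u$ this leaves fewer than $r$ pieces, and hence fewer than $tr$ items $u'$.
\end{proof}

\subsection{Sparse transposition}\label{s-st}

We view the records as points $(x,y)$ and build a tree of nested boxes, discarding every box that holds too few points.
The tree is stored so that each box occupies a contiguous range, as in the classical Z-order layout of a quadtree.
We write it by a sweep in the $x$-direction and read it by a sweep in the $y$-direction.
All boxes that remain are heavy, so neither sweep jumps often.

Put $h_1=h$, $h_{j+1}=\lfloor(1+\delta)h_j\rfloor$ and $r_j=2^{h_j}$.
The integers $h_j$ strictly increase, because $h\ge1/\delta$.
Let $J$ be the first index with $r_J\ge k$, so that $2\le J\le1+\log k$.
For $1\le j<J$, divide the plane into vertical and horizontal \emph{strips of level $j$} according to $\lfloor x/r_j\rfloor$ and $\lfloor y/r_j\rfloor$.
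Their intersections are the \emph{boxes of level $j$}.
The coordinates of a box are those of its lower left corner.
On level $J$, the whole plane is the only strip and the only box.
Since the labels are distinct, a strip of level $j$ contains at most $r_j$ records.

Set $\tau_0=1$ and $\tau_j=2^{\lfloor\beta h_j\rfloor}$ for $1\le j<J$.
The \emph{nodes} of level $0$ are the records, each of weight one.
The \emph{children} of a box of level $j$ are the nodes of level $j-1$ inside it, and its \emph{weight} is their total weight.
A box of level $j<J$ is a node if its weight is at least $\tau_j$.
The box of level $J$ is always a node, the \emph{root}.
The root and its descendants are \emph{live}.
We deliver exactly the live records.

Every live node will get an integer interval whose length is its weight.
The interval of the root starts at $0$, and the intervals of the children of a node partition its interval.
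For $0\le j<J$ we allocate an array $Z_j$ of $\lceil k/\tau_j\rceil$ slots, initially empty.
The \emph{range in $Z_j$} of a node with interval $[a,b)$ consists of the slots $\lfloor a/\tau_j\rfloor,\dots,\lfloor b/\tau_j\rfloor-1$.

\begin{algorithm}[H]
\caption{$\ST(L,k,h)$}
\begin{enumerate}[itemsep=2pt]
\item \emph{Count.} Let $L_0=L$. For $j=1,\dots,J$:

Sort $L_{j-1}$ by $y$ within each vertical strip of level $j$.
The children of each box are now consecutive, and the boxes come in lexicographic $(x,y)$-order.
By a scan, produce the list $L_j$ of the nodes of level $j$ with their weights.

\item \emph{Write.} Let $V_J$ hold the root with its interval. For $j=J,\dots,1$:

The list $V_j$ holds the live nodes of level $j$ in lexicographic order.
Scan it together with $L_{j-1}$, and divide each interval among the children from left to right.
Write each child, with its interval $[a,b)$, to $Z_{j-1}[\lfloor a/\tau_{j-1}\rfloor]$, and append it to $V_{j-1}$.
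Then sort $V_{j-1}$ lexicographically within each vertical strip of level $j$.

\item \emph{Read.} Let $H_J$ hold the root with its interval. For $j=J,\dots,1$:

The list $H_j$ holds the live nodes of level $j$ ordered by $y$.
For each of them, append to $H_{j-1}$ the nonempty slots of its range in $Z_{j-1}$.
Then sort $H_{j-1}$ by $y$ within each horizontal strip of level $j$.

\item Deliver $H_0$. Reject the records of $L_0$ that got no interval.
\end{enumerate}
\end{algorithm}

The strips of successive levels are nested, so every sort above acts on consecutive groups.
A live node of level $j<J$ has $b-a\ge\tau_j$.
Its slot therefore belongs to its own range in $Z_j$, and to the range of each of its ancestors.
Disjoint intervals have disjoint ranges.
Consequently no two nodes share a slot, and the Read phase finds precisely the children of each node.
This proves that the procedure behaves as specified.

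\subsubsection{Analysis of SparseTranspose}

The cost bound holds for all labels. Only the number of rejections depends on them.

\begin{lemma}\label{l-st}
$\ST(L,k,h)$ uses $O(\log k+Q(k,h))$ IOs, $O(kh)$ time and $O(k)$ space.
\end{lemma}

\begin{proof}
There are at most $k/\tau_j$ nodes of level $j<J$.
Round $j$ of each phase thus handles lists of length $O(k/\tau_{j-1})$ and sorts groups of at most $r_j$ nodes.
The $h_j$ are distinct positive integers, so
\[
\sum_{j=2}^{J}\frac{h_j}{\tau_{j-1}}\le\sum_{a\ge1}\frac{2(1+\delta)a}{2^{\beta a}}=O(1).
\]
Together with Lemma~\ref{l-tools}(a), this gives the bounds on time and space.
It also shows that the scans, the group sorts and the initialization of the arrays cost $O(J+Q(k,h))$ IOs.

It remains to count the IOs on $Z_{j-1}$ in round $j$ of Write and Read.
Let $n_j$ be the number of live nodes of level $j$.
Call level $j$ \emph{small} if $r_j\le M/c$, for a sufficiently large constant $c$.

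Suppose that $j$ is not small.
Each live node of level $j$ accesses its own range from left to right, so the round costs $O(n_j+k/(\tau_{j-1}B))$.
Over all levels that are not small, the numbers $n_j$ sum to at most
\[
1+\sum_{j:\,r_j>M/c}2k/r_j^\beta=O(1+k/M^\beta)=O(1+k/B).
\]

Suppose that $j$ is small, and let $q\ge j$ be the highest small level.
If $q=J$, then $n_q=1$.
Otherwise $r_q^{1+\delta}\ge r_{q+1}>M/c$.
As $\beta/(1+\delta)>\gamma$ and $M\ge M_0$, this gives
\begin{equation}\label{e-tau}
\tau_q\ge\tfrac12(M/c)^{\beta/(1+\delta)}\ge M^\gamma\log M\ge B\log M.
\end{equation}
Consider one strip of level $q$, vertical for Write and horizontal for Read.
The live nodes of level $j$ in this strip are processed consecutively.
Their accesses fall into the ranges of the live nodes of level $q$ in the strip.
Say there are $s$ of the latter, with total weight $w\le r_q$.
Their ranges in $Z_{j-1}$ occupy $O(s+w/(\tau_{j-1}B))$ blocks.

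We have $s\le1$ if $q=J$, and $s\le w/B$ by (\ref{e-tau}) otherwise.
So the ranges occupy $O(1+M/(cB))$ blocks, which fit in half of the cache.
Each of them is therefore loaded at most once while the strip is processed.
Summing over the strips, the round costs $O(n_q+k/(\tau_{j-1}B))$, where $n_q\le1+k/(B\log M)$.
There are at most $\min(J,\log M)$ small levels, so the terms $n_q$ add up to $O(J+k/B)$.

In both cases the terms $k/(\tau_{j-1}B)$ add up to $O(k/B)$, and the lemma follows.
\end{proof}

\begin{lemma}\label{l-reject}
Suppose that a subset $G$ of the records meets at most $b_j$ boxes of level $j$, for $1\le j<J$.
Then at most $\sum_{j=1}^{J-1}b_jr_j^\beta$ records of $G$ are rejected.
\end{lemma}

\begin{proof}
For a rejected record, take the lowest level $j\ge1$ on which its box is not a node.
The record is counted in the weight of that box, which is less than $\tau_j\le r_j^\beta$.
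\end{proof}

\section{Analysis of TileSort}

We now prove the main result.

\begin{theorem}\label{t-main}
Fix $0<\gamma<\alpha<1$, and let $\Phi=\sum_i\log\rho_i$, where the radii are defined with exponent $\alpha$.
TileSort is a deterministic, stable, comparison-based algorithm that sorts $n\ge1$ items in $O(n+\Phi)$ time and $O(n)$ space.
For all $M$ and $B$ with $B\le M^\gamma$ and $M\ge2B$, it uses
\[
O\Bigl(1+\frac nB+\frac{\Phi}{B\log(M/B)}\Bigr)\ \text{IOs.}
\]
The algorithm and the hidden constants depend only on $\gamma$ and $\alpha$.
\end{theorem}

First we express the cost through the number of chunks in each call.
Then we determine what can make a chunk fail.
Finally we charge the failures to the radii.

\subsection{Establishing the cost of a call}

A call of TileSort is \emph{trivial} if it returns in Step~1.
In a nontrivial call, all chunks but the last are called \emph{full}.
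The \emph{children} of the call are the calls of TileSort made by its invocations of $\ChunkSort$.

\begin{lemma}\label{l-walk}
Consider a nontrivial call on $m$ items with $K$ chunks, in which $F$ full chunks fail.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item $K=O(\log m)$. A chunk $Y$ with parameter $h$ has $h|Y|\le2m$, and $h|Y|\ge m$ if it is full.
\item $K\le1+\hm+2F$.
\item The children get disjoint sets of items, of total size at most $\frac{15}{16}m$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We have $\hm<\log m$, and a chunk can fail only if $2^h<m$.
So $h\le2\log m\le m$ throughout, and $m/h\le\lceil m/h\rceil\le2m/h$.
All three claims follow.

(b) Let $f_h$ and $s_h$ count the failed and the successful full chunks with parameter $h$.
Moves from $h$ to $2h$ alternate with moves from $2h$ to $h$, and the first of them goes up.
Hence
\[
s_{2h}\le f_h\le s_{2h}+1.
\]
Also $s_{\hm}\le\hm$, so $K-1=\sum_h(f_h+s_h)\le\hm+2F$.

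(c) Disjointness is immediate from the algorithm.
Let $m'$ be the total size of the successful full chunks.
Since $\lceil m/h\rceil\le2\lceil m/(2h)\rceil$, the failed full chunks have total size at most
\[
\sum_h(s_{2h}+1)\lceil m/h\rceil\le2m'+4m/\hm,
\]
where $h$ runs over the parameters that were used.
The last chunk has size at most $2m/\hm$.
Thus $m\le3m'+6m/\hm$, and $\hm\ge24$ gives $m'\ge m/4$.
The lists $R$ therefore have total size at most $m-m'/2\le\frac78m$.
The lists $S$ add at most $2m/t=m/16$.
\end{proof}

By (c), a call on $m$ items and all the calls below it have total size at most $16m$.
For a call $v$, let $m_v$ be its size and $K_v$ its number of chunks, with $K_v=0$ if $v$ is trivial.
Define
\[
W=\sum_v m_vK_v .
\]

\begin{lemma}\label{l-cost}
TileSort uses $O(n)$ space, $O(n+W)$ time and $O\bigl(1+\frac nB+\frac W{B\log M}\bigr)$ IOs.
\end{lemma}

\begin{proof}
A call on $m$ items allocates $O(m)$ cells, and sizes decrease geometrically along the recursion.
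So the call and its descendants touch only its input, its output and $O(m)$ consecutive cells of the stack.

Leaving out recursive calls, $\ChunkSort(Y,h)$ takes $O(h|Y|)$ time and $O(\log m+Q(|Y|,h))$ IOs, by Lemmas~\ref{l-tools} and~\ref{l-st}.
Lemma~\ref{l-walk}(a) gives $\sum_Yh|Y|\le2mK$ and $K=O(\log m)$.
Including the final merge, the local cost of a nontrivial call is therefore $O(mK)$ time and $O(\log^2m+Q(m,K))$ IOs.
Summing the time over all calls gives $O(n+W)$.

Let $c'$ be a sufficiently large constant.
A call with $m\le M/c'$ fits in the cache together with its descendants, and it costs $O(1+m/B)$ IOs in total.
This covers all trivial calls, because $M\ge M_0$.
A call with $m>M/c'$ has $B\le(c'm)^\gamma$, so $\log^2m=O(m/B)$ and its local cost is $O(Q(m,K))$.
Those of its children that fit in the cache cost another $O(K+m/B)=O(m/B)$.
The lemma follows from $\sum_vm_v\le16n$.
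\end{proof}

\subsection{Analysis of failed chunks}

\begin{lemma}\label{l-fail}
If $\ChunkSort(Y,h)$ fails, then more than $|Y|/4$ items of $Y$ have radius above $2^h$, or $h=O(1+\log(n/|Y|))$.
\end{lemma}

\begin{proof}
Let $k=|Y|$ and $r=2^h$.
Since the chunk fails, $r<k\le n$.
Call an item \emph{easy} if its radius is at most $r$, and call a tile \emph{dense} if it contains an easy item.
Let $s\in[r,n]$ be a power of two.
A dense tile of side $s$ and its eight neighbours together contain at least $s^\alpha$ items of the original input.
Each item is counted at most nine times, so
\begin{equation}\label{e-dense}
\text{there are at most } 9n/s^\alpha \text{ dense tiles of side } s.
\end{equation}
This applies to $s=r_j$ for all levels $1\le j<J$ of the two transpositions.

Call a piece \emph{regular} if it lies within one dense tile of side $r$.
It then lies within one dense tile of side $r_j$ for every $j$.
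We count the easy items of $R$ in three groups.

\emph{Items outside regular pieces.}
The items of $Y$ in a dense tile of side $r$ form a contiguous part of one sorted column.
All but at most $2t$ of them belong to pieces contained in that part.
By (\ref{e-dense}), at most $18tn/r^\alpha$ easy items of $Y$ are outside regular pieces.

\emph{Items of regular pieces that are not narrow.}
The ends of a regular piece satisfy $\sigma(l)-\sigma(f)<r$, because ranks in $S$ differ by no more than ranks in the whole input.
So such a piece is narrow unless Step~4 rejects one of its ends.
In Step~4, the ends lying in one tile of side $r_j$ have their $y$-labels in one strip of level $j$, and their $x$-labels among $r_j$ consecutive integers.
They meet at most two boxes of level $j$.
By (\ref{e-dense}) and Lemma~\ref{l-reject}, at most $18n\sum_jr_j^{\beta-\alpha}$ ends of regular pieces are rejected.
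Each of them affects at most $t$ items.

\emph{Items of narrow regular pieces rejected in Step~5.}
Consider the narrow pieces that lie within one tile of side $r_j$.
The $x$-labels of their inner items are in one strip of level $j$, since $\lfloor x/r\rfloor=\lfloor\pos(u)/r\rfloor$.
The values $\sigma(f)$ are among $r_j$ consecutive integers, so the $y$-labels are among $tr_j$ consecutive integers.
These items thus meet at most $t+1$ boxes of level $j$.
By (\ref{e-dense}) and Lemma~\ref{l-reject}, this group has at most $9(t+1)n\sum_jr_j^{\beta-\alpha}$ items.

The $r_j$ are distinct powers of two starting from $r$.
Hence $R$ contains $O(n2^{-(\alpha-\beta)h})$ easy items in total.
Failure means $|R|>k/2$.
If at most $k/4$ items of $Y$ are not easy, it follows that $k/4=O(n2^{-(\alpha-\beta)h})$.
This is the second alternative.
\end{proof}

\subsection{Proof of the main theorem}

An item can belong to failed chunks on many levels of the recursion.
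We avoid charging it repeatedly by passing to the outermost such chunks, as in the usual stopping-time arguments.

\begin{lemma}\label{l-W}
$W=O(n+\Phi)$.
\end{lemma}

\begin{proof}
Write $h(Y)$ for the parameter of a chunk $Y$, and put $E=\sum_vm_v\log(n/m_v)$.
By Lemma~\ref{l-walk}(a) and (b),
\begin{equation}\label{e-W}
W\le16(1+\hm)n+2\sum_{Y\text{ full and failed}}h(Y)\,|Y|.
\end{equation}
Call a failed full chunk \emph{hard} if it satisfies the first alternative of Lemma~\ref{l-fail}.

Fix $h$.
Among the hard chunks with parameter $h$, take those that are not created during the processing of another one.
The chunks of a call are disjoint, and so are the two lists on which a chunk recurses.
These outermost chunks are therefore pairwise disjoint, and their total size is at most $4\,|\{i:\rho_i>2^h\}|$.
A chunk $Y$ and all chunks created during its processing have total size at most $|Y|+16(|S|+|R|)\le17|Y|$.
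The possible values of $h$ form a geometric sequence with ratio two, so
\[
\sum_{Y\text{ hard}}h(Y)\,|Y|\le68\sum_hh\cdot|\{i:\log\rho_i>h\}|\le136\,\Phi .
\]

Now let $Y$ be a failed full chunk of a call $v$ that is not hard, and let $h=h(Y)$.
Since $|Y|\ge m_v/h$, Lemma~\ref{l-fail} gives $h=O(1+\log(n/m_v)+\log h)$.
Hence $h=O(1+\log(n/m_v))$.
The chunks of $v$ have total size $m_v$, so all such chunks contribute $O(n+E)$ to (\ref{e-W}).
Thus, for some constant $C$,
\begin{equation}\label{e-WE}
W\le C\,(n+\Phi+E).
\end{equation}

It remains to bound $E$.
A call $v$ has at most $2K_v$ children $u$.
The fractions $m_u/m_v$, completed by one more term, form a probability distribution of entropy at most $\log(2K_v+1)$.
With Lemma~\ref{l-walk}(c) we get
\[
\sum_um_u\log\frac n{m_u}\le\frac{15}{16}\,m_v\log\frac n{m_v}+m_v\log(2K_v+1).
\]
The initial call contributes zero to $E$.
Summing over $v$ therefore gives
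\[
E\le16\sum_vm_v\log(2K_v+1).
\]
We have $\log(2K+1)\le K/(32C)+O(1)$ for all $K\ge0$, so $CE\le W/2+O(n)$.
Substituting this into (\ref{e-WE}) proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t-main}]
Lemmas~\ref{l-cost} and~\ref{l-W} give the bounds on time and space, and the IO bound for $M\ge M_0$.
If $M<M_0$, then $B\log(M/B)=O(1)$, and the IO bound follows from the bound on time.
\end{proof}

\section{Consequences and lower bounds}

\subsection{Inputs with small radii}

For $d\ge1$, call a set of items \emph{$d$-thin} if it meets at most $dn/s$ tiles of side $s$, for every power of two $s\le n$.

\begin{lemma}\label{l-thin}
A $d$-thin set $U$ of $k\ge1$ items has $\sum_{i\in U}\log\rho_i=O(k\log(2dn/k))$.
\end{lemma}

\begin{proof}
Let $a\ge0$ be an integer and suppose that $\rho_i>2^a$.
Then for some integer $r\in[2^a,n]$, fewer than $r^\alpha$ items are within distance $r$ of item $i$.
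Let $s\ge2^a$ be the largest power of two not exceeding $r$.
The tile of side $s$ containing item $i$ has fewer than $(2s)^\alpha$ items.
Summing over powers of two $s$, we obtain
\[
|\{i\in U:\rho_i>2^a\}|\le\sum_{s\ge2^a}\frac{dn}s(2s)^\alpha=O\bigl(dn\,2^{-(1-\alpha)a}\bigr).
\]
The left side is also at most $k$, and its sum over $a\ge0$ is at least $\sum_{i\in U}\log\rho_i$.
Use the bound $k$ for $a\le\frac1{1-\alpha}\log(dn/k)$ and the displayed bound for larger $a$.
\end{proof}

We recall the notions used in Corollary~\ref{c-main}.
A permutation \emph{avoids} a pattern $P$, which is a permutation of length at least two, if none of its subsequences is ordered as $P$ is.
By the theorem of Marcus and Tardos~\cite{MT}, there is a constant $c_P$ such that every $N\times N$ zero-one matrix with more than $c_PN$ ones has $|P|$ ones in distinct rows and columns arranged as $P$.
The number of $P$-avoiding permutations of length $n$ is $(s_P+o(1))^n$, which defines the Stanley--Wilf limit $s_P$.
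Cibulka~\cite{Cibulka} showed that one can take $c_P=O(s_P^{4.5})$.
Applying the Marcus--Tardos theorem to a grid laid over the input is also central to~\cite{GM,BKO,Opler}.

Twin-width goes back to Guillemot and Marx~\cite{GM}, and we use the version in~\cite{BKO}.
Start with the partition of a point set into singletons, and repeatedly merge two parts until one is left.
The twin-width is at most $d$ if this can be done so that, at all times, the bounding box of each part overlaps fewer than $d$ other bounding boxes in a projection to one of the axes.
Passing to a subset does not increase twin-width.

\begin{proof}[Proof of Corollary~\ref{c-main}]
Apply Theorem~\ref{t-main} with $\gamma=1/(1+\varepsilon)$ and $\alpha=(1+\gamma)/2$.
We show that $\Phi=O(n+H)$ in each case, using Lemma~\ref{l-thin}.
For a power of two $s\le n$, the items lie in an $N\times N$ grid of tiles of side $s$, where $N=\lceil n/s\rceil\le2n/s$.

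(a) If more than $c_PN$ tiles were nonempty, then one item from each of $|P|$ suitable tiles would form the pattern $P$.
So the input is $2c_P$-thin, and $\Phi=O(n\log(2s_P))$.

(b) Let $D=2d+3$, and suppose that more than $2DN$ tiles are nonempty.
Repeatedly delete a row or column of the grid that has at most $D$ remaining nonempty tiles.
Some nonempty tiles survive, and every surviving row and column has more than $D$ of them.
Choose one point in each, and take a merge sequence of width at most $d$ for these points.

Consider the first time that a part meets three columns or three rows.
By symmetry, say it meets three columns, and look at the middle one.
Every other part meets at most two rows, so it has at most two points in that column.
The new part has at most four, as it is the union of two earlier parts.
Its horizontal projection therefore overlaps those of at least $(D+1-4)/2=d$ other parts, a contradiction.
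So the input is $20d$-thin.

(c) A monotone subsequence meets at most $2N$ tiles, so it is $4$-thin.
Apply Lemma~\ref{l-thin} to each subsequence and add up.

(d) Item $i$ takes part in at least $|\pi(i)-i|$ inversions, so at most $2\,\Inv/s$ items have $|\pi(i)-i|>s$.
The other items meet at most $3N$ tiles.
Hence the input is $O(1+\Inv/n)$-thin.

For the oscillation, let $v_i=\sum_{j<i}|\pi(j+1)-\pi(j)|\le n+\Osc$.
Cut the input wherever $\lfloor i/s\rfloor$ or $\lfloor v_i/s\rfloor$ changes.
This makes $O((n+\Osc)/s)$ segments, each meeting at most two tiles.
Hence the input is $O(1+\Osc/n)$-thin.

(e) The sorted subsequence contributes $O(n)$ to $\Phi$.
The other $k$ items form a $k$-thin set and contribute $O(k\log2n)=O(n+k\log k)$.

(f) We use the greedy chain decomposition, as Cardinal et al.~\cite{CFJJM} do.
Repeatedly remove a longest chain of the partial order $\prec$, and let $k(i)$ be the size of the removed chain that contains item $i$.
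Chains are increasing subsequences, so (c) gives $\Phi=O(n+\sum_i\log(n/k(i)))$.

Put $z_i=1/(2\sqrt{nk(i)})$.
List the elements of an arbitrary chain in reverse order of their removal.
The $j$-th of them has $k(i)\ge j$, so the sum of $z_i$ over the chain is at most $\sum_{j\le n}1/(2\sqrt{nj})\le1$.
Let $\ext(\prec)$ be the number of linear extensions.
By Stanley's theorem~\cite{Stanley}, the nonnegative vectors whose sum on every chain is at most one form a polytope of volume $\ext(\prec)/n!$.
This polytope contains $\prod_i[0,z_i]$, so
\[
\log\ext(\prec)\ge\log n!+\sum_i\log z_i\ge\tfrac12\sum_i\log(n/k(i))-O(n).\qedhere
\]
\end{proof}

\subsection{Lower bounds}

The following counting argument is standard; compare~\cite{AV,AKL}.

\begin{proposition}\label{p-lower}
Let $\mathcal C$ be a nonempty set of permutations of length $n$.
Every comparison-based algorithm that always sorts the inputs from $\mathcal C$ correctly uses $\Omega\bigl(\frac nB+\frac{\log|\mathcal C|}{B\log M}\bigr)$ expected IOs on one of them.
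The algorithm may be randomized and may depend on $\mathcal C$, $M$ and $B$.
\end{proposition}

\begin{proof}
Writing the output takes at least $n/B$ IOs.
For the second term, fix the random choices and serve the memory accesses by LRU with a cache of size $2M$.
This at most doubles the number of loads~\cite{SlT}.
After each load, reveal the relative order of all items in the cache.
Given the history, there are at most $(2M)^B$ outcomes, and the outcome determines the execution up to the next load.
We get a tree of degree at most $(2M)^B$ in which different inputs reach different leaves.
The average depth of these leaves is at least $\log|\mathcal C|/(B\log2M)$.
Now average over the random choices.
\end{proof}

To apply this, let $g\le n$ and consider the permutations that move items only within $\lfloor n/g\rfloor$ consecutive groups of $g$ positions.
There are $2^{\Omega(n\log g)}$ of them.
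They have $\Inv\le ng$ and $\Osc\le2ng$, and hence $\Phi=O(n\log2g)$.
They also have twin-width at most $g$: merge within each group, and then merge the groups from left to right.
Varying $g$ shows that Theorem~\ref{t-main} is tight on the class of inputs with $\Phi\le F$, for every $F\in[0,n\log n]$.
In the same way, part (b) of Corollary~\ref{c-main} is tight for $d\le n$, and part (d) is tight for all upper bounds on $\Inv$ or $\Osc$ up to $n^2$.

For (a) there are $(s_P+o(1))^n$ inputs.
For (c) there are $n!/\prod_ak_a!$ concatenations of increasing sequences of the given sizes, and the logarithm of this number is at least $H-O(n)$.
For (e) there are at least $k!$ inputs, and for (f) there are $\ext(\prec)$.
So these bounds are tight too.

We finish by showing that the radius cannot be replaced by the distance to a nearest neighbour.
The proof adapts the permuting lower bound of~\cite{AV}.

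\begin{proposition}\label{p-finger}
Let $g$ be a large power of two, and let $n=2^g$, $B=g^2$ and $M=B^2$.
Every deterministic algorithm that produces its output by moving and copying items uses $\Omega(\frac nB\log_{M/B}n)$ IOs on some input with $\sum_i\log|\pi(i+1)-\pi(i)|\le n$.
\end{proposition}

\begin{proof}
Cut the sorted sequence into segments of length $g$, and permute the segments.
All these $(n/g)!=2^{\Omega(n)}$ inputs satisfy the condition.
Suppose that each is sorted with at most $T$ transfers.
We may assume $T\le n$.

For every item, trace back the copy that ends in the output.
A transfer carries at most $B$ traced copies.
So for some offset $o$, the items at offset $o$ in their segments are carried at most $TB/g=Tg$ times in total.
Call these items marked.

Write down $o$.
For each transfer, write down its direction, its block and the number of marked items that it carries.
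This takes $O(g)$ bits per transfer once the scratch blocks are renumbered.
For each marked item carried, write down its cell in the block and, for a write-back, its index among the marked items in the cache.
This takes $O(\log M)$ bits each time.

These $O(Tg\log M)$ bits determine the output positions of the marked items, and hence the input permutation.
Therefore $T=\Omega(n/(g\log M))=\Omega(\frac nB\log_{M/B}n)$.
\end{proof}

\end{document}
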